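# Exact conic quadratic reformulations of bounded mixed-integer quadratically constrained problems with nonconvex continuous terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a quadratic function of bounded integer and real variables under quadratic constraints, with rational data. Billionnet, Elloumi and Lambert gave an exact convex reformulation of this problem when all quadratic sub-functions of the real variables are convex. We remove this assumption. Every feasible instance is reformulated as a mixed-binary program with a convex quadratic objective, linear constraints and three-dimensional second-order cone constraints. The new program has exactly the same optimal value, and its optimal solutions are optimal for the original problem, although it does not keep all feasible solutions. The supremum of the continuous relaxation bounds over our family of reformulations is at least the "Shor plus RLT" semidefinite bound.

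The constraints are built in polynomial time when a fixed number of the original constraints contain products of real variables. For any number of such constraints, the time is polynomial in the input size and in the logarithm of a given bound on a condition number. A polynomial bound on this logarithm holds with high probability after a small random perturbation of the linear terms and right-hand sides. In the worst case, the time is exponential in the number of real variables only. We also prove that the cones cannot be replaced by convex quadratic functions with rational coefficients.

**Key words:** Mixed-integer quadratic programming, equivalent convex reformulation, second-order cone programming, semidefinite programming

## 1 Introduction

We study exact convex reformulations of the program

$$(MQP)\begin{cases}\min\ f_0(x)\\ \text{s.t.}\quad f_r(x)\le b_r & r=1,\dots,m\\ \qquad\ 0\le x_i\le u_i & i\in I\cup J\\ \qquad\ x_i\in\mathbb N & i\in I\end{cases}$$

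where $f_r(x)=\langle Q_r,xx^T\rangle+c_r^Tx$, the $Q_r$ are arbitrary symmetric matrices, and $I$, $J$ partition $\{1,\dots,n\}$. Throughout, $(MQP)$ is feasible and its data are rational, with encoding length $L$. After scaling, $u_j=1$ for $j\in J$. We write $d=|J|$ for the number of real variables, and $k$ for the number of constraints that contain a product of two real variables, squares included.

Billionnet, Elloumi and Lambert [4], extending their method MIQCR [3], introduce a matrix of variables $Y$, force $Y=xx^T$ by linear constraints and binary variables, and use $Y$ to convexify the functions $f_r$. Their main theorem states that, for $J=\emptyset$, the best continuous relaxation bound in this family equals the value of a semidefinite relaxation. Their linearization needs an integer factor in each product. They therefore admit real variables only when the $J\times J$ block of every $Q_r$ is positive semidefinite, and they extend the theorem only when, in addition, $k=0$.

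The closest later work is by Elloumi and Lambert [8]. They obtain the semidefinite bound for arbitrary instances, but keep the nonconvex constraints $Y=xx^T$ and treat them by spatial branch-and-bound. Dong and Luo [7] and Beach, Hildebrand and Huchette [2] give compact mixed-integer convex formulations that are approximate. The recent exact reformulations of Hu and Xu [10] concern binary variables.

For linearly constrained problems the optimality conditions are linear apart from complementarity, which gives finite branching schemes [6] and exact mixed-integer linear formulations [19]. With quadratic constraints these conditions are nonlinear, and the optimum may be irrational. Moment relaxations of the optimality conditions can become exact [1], but only by raising their degree.

In this paper, we extend the theorem of [4] to all instances of $(MQP)$, without approximation error and without spatial branching. Binary variables select a small cell and a system of quadratic equations. If this system is well conditioned on the cell, a second-order cone relaxation of degree three forces $Y=xx^T$ exactly. We then construct systems of equations that determine an optimal solution in a well-conditioned way.

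Section 2 defines the reformulations and states the main theorem. Section 3 computes the best bound. Section 4 gives the convex description of $Y=xx^T$. Section 5 applies it to well-conditioned instances, and Section 6 to all instances. Section 7 gives an example and shows that our two departures from [4], using cones and discarding feasible solutions, cannot be avoided. Section 8 concludes.

**Notation.** The optimal value of a program $(P)$ is $v(P)$. The cone of positive semidefinite matrices of order $n$ is $\mathcal S_n^+$. For a polynomial $F$, $\|F\|_1$ is the sum of the absolute values of its coefficients. Each occurrence of $\mathrm{poly}$ denotes a fixed polynomial, independent of the instance.

## 2 A family of convex equivalent formulations to (MQP)

**Exact liftings.** A *conic mixed-binary set* is a set of explicitly bounded variables, some of them binary, subject to rational linear constraints and to constraints
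$$\begin{pmatrix}\alpha&\beta\\ \beta&\gamma\end{pmatrix}\succeq0,$$
where $\alpha,\beta,\gamma$ are rational affine functions. The latter is the rotated second-order cone constraint $\beta^2\le\alpha\gamma$, $\alpha,\gamma\ge0$. The continuous relaxation of such a set is compact and convex.

Let $\overline P$ be the polytope of pairs $(x,Y)$, with $Y$ symmetric, defined by $0\le x\le u$, by $Y_{ii}\ge x_i$ for $i\in I$, and by the McCormick inequalities [14]
$$\max\{0,\ u_jx_i+u_ix_j-u_iu_j\}\le Y_{ij}\le\min\{u_jx_i,\ u_ix_j\}.$$

**Definition 1.** *An exact lifting of $(MQP)$ is a conic mixed-binary set $K$, in variables $(x,Y,z)$, such that:*

- *the constraints of $K$ include $(x,Y)\in\overline P$;*
- *every point of $K$ satisfies $Y=xx^T$ and $x_i\in\mathbb N$ for $i\in I$;*
- *for at least one point of $K$, $x$ is optimal for $(MQP)$.*

**The family of formulations.** Put $\ell_r(x,Y)=\langle Q_r,Y\rangle+c_r^Tx$. As in [4], a matrix $S_r\in\mathcal S_n^+$ defines the convex function
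$$f_{r,S_r}(x,Y)=\ell_r(x,Y)-\langle S_r,Y-xx^T\rangle .$$
For an exact lifting $K$, consider

$$(MQP_{S_0,\dots,S_m})\begin{cases}\min\ f_{0,S_0}(x,Y)\\ \text{s.t.}\quad f_{r,S_r}(x,Y)\le b_r& r=1,\dots,m\\ \qquad\ (x,Y,z)\in K.\end{cases}$$

Each feasible solution gives a feasible solution of $(MQP)$ with the same objective value. The two optimal values are equal, so each optimal solution solves $(MQP)$. This is what we mean by equivalence.

Let $(RQP_{S_0,\dots,S_m})$ be the continuous relaxation. The best bound in the family is the value of
$$(CP)\qquad \sup_{S_0,\dots,S_m\succeq0} v(RQP_{S_0,\dots,S_m}).$$
For a compact convex set $X$, define
$$(SDP_X)\qquad\min\{\ell_0(x,Y):\ \ell_r(x,Y)\le b_r\ (r\ge1),\ (x,Y)\in X,\ Y\succeq xx^T\}.$$
Then $(SDP)=(SDP_{\overline P})$ is the "Shor plus RLT" relaxation used in [4]. We denote by $\overline K$ the projection on $(x,Y)$ of the continuous relaxation of $K$.

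**Regular instances.** Let $B$ be a set of points $y=(a,w)$, where $a$ ranges over the integer points of a bounded box and $w$ over $[0,1]^\nu$. Let $\mathcal F=(F_1,\dots,F_q)$ be a list of rational polynomials in $y$ of degree at most 2. Their gradients are taken with respect to $w$.

**Definition 2.** *Let $\kappa\ge1$ be an integer. A point $y\in B$ is $\kappa$-regular for $\mathcal F$ if, for every $v\in\mathbb R^\nu$ with $\|v\|_\infty=1$, there is an index $l$ such that $F_l(y)=0$ and $|\nabla F_l(y)^Tv|\ge1/\kappa$.*

For $(MQP)$, take $a=x_I$ and $w=(x_J,\lambda_0,\dots,\lambda_m)$, and put $\mathcal L_j=\sum_{r=0}^m\lambda_r\,\partial f_r/\partial x_j$. The *Fritz John list* consists of
$$x_j,\ x_j-1,\ \mathcal L_j\quad(j\in J),\qquad \lambda_r,\ \lambda_r-1\quad(r\ge0),\qquad f_r-b_r\quad(r\ge1).$$
We call $(MQP)$ *$\kappa$-regular* if some point $(x,\lambda)$ with $x$ optimal is $\kappa$-regular for this list. Thus $\kappa$ bounds a condition number of the optimality equations at one optimal solution. Such a $\kappa$ exists under the usual nondegeneracy conditions (Lemma 2).

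**Theorem 1.** *Let $(MQP)$ be feasible, with rational data, bounded variables and arbitrary symmetric matrices $Q_r$.*

*i) For every exact lifting $K$,*
$$v(CP)=v(SDP_{\overline K})\ge v(SDP).$$
*The supremum in $(CP)$ is unchanged if $S_1=\dots=S_m=0$ and $S_0$ is rational.*

*ii) Given $\kappa$ such that $(MQP)$ is $\kappa$-regular, an exact lifting can be built in time polynomial in $L$ and $\log\kappa$.*

*iii) For every integer $\rho\ge1$, there is an integer $t=\mathrm{poly}(L+\rho)$ with the following property. Decrease each $c_{rj}$ ($r\ge0$, $j\in J$) and increase each $b_r$ by independent amounts, uniform among the multiples of $2^{-t}$ in $[0,2^{-\rho})$. The resulting instance is feasible, and it is $2^t$-regular with probability at least $1-2^{-\rho}$.*

*iv) Without any regularity assumption, an exact lifting can be built in time polynomial in $L$ and $\min\{(d+1)^k,2^d\}$. This is polynomial time for fixed $k$.*

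For $J=\emptyset$, the linearization of [4] is an exact lifting with $\overline K=\overline P$, and part i) is Theorem 1 of [4]. Part i) follows the duality argument of [4, 8]. Our contribution is the construction of exact liftings in parts ii) to iv). In proving these parts we assume $d\ge1$.

## 3 Computing the best convex equivalent formulation

*Proof of Theorem 1 i).*

⋄ We first prove $v(CP)\le v(SDP_{\overline K})$. If $Y\succeq xx^T$ and $S_r\succeq0$, then $f_{r,S_r}(x,Y)\le\ell_r(x,Y)$. Hence each feasible solution of $(SDP_{\overline K})$ extends to a feasible solution of $(RQP_{S_0,\dots,S_m})$ whose objective value is no larger.

⋄ We now prove the reverse inequality. For $\Omega\in\mathcal S_{n+1}^+$, let
$$\beta_X(\Omega)=\min\Big\{\ell_0(x,Y)-\Big\langle\Omega,\begin{pmatrix}1&x^T\\x&Y\end{pmatrix}\Big\rangle:\ (x,Y)\in X,\ \ell_r(x,Y)\le b_r\ (r\ge1)\Big\}.$$
For $X=\overline K$ or $X=\overline P$, the minimum is over a nonempty compact convex set. The minimax theorem gives $\sup_\Omega\beta_X(\Omega)=v(SDP_X)$. Since $\beta_X$ is continuous, rational $\Omega$ suffice.

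Let $S_0$ be the lower right $n\times n$ block of $\Omega$. Then $f_{0,S_0}$ exceeds the function minimized above by $(1,x^T)\,\Omega\,(1,x^T)^T\ge0$. Since $\overline K\subseteq\overline P$,
$$v(RQP_{S_0,0,\dots,0})\ge\beta_{\overline K}(\Omega)\ge\beta_{\overline P}(\Omega).$$
Taking suprema finishes the proof. □

**Corollary 1.** *Let $\Omega\succeq0$ be a dual solution of $(SDP)$ with value $\beta=\beta_{\overline P}(\Omega)$, and let $S_0$ be its lower right block. For every exact lifting, $(MQP_{S_0,0,\dots,0})$ has continuous relaxation value at least $\beta$.*

Thus the objective can be chosen by solving the same semidefinite program as in [4], whatever the size of $K$.

## 4 A convex description of the constraints $Y=xx^T$

Let $B$ and $\mathcal F$ be as in Definition 2, and let $M\ge1$ be an integer with $\|F_l\|_1\le M$ for all $l$.

We use the following standard fact, as does [4]. The product of a bounded integer variable and a bounded real variable is linearized exactly by expanding the integer in binary and writing the McCormick inequalities for each bit. Repeating this linearizes a product of a fixed number of bounded integer variables and one bounded real variable, in polynomial size.

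### 4.1 A relaxation of degree three on a variable cell

Fix $p\in\mathbb N$ and put $\delta=2^{-p}$. Let $\xi=(\xi_1,\dots,\xi_\nu)$ be indeterminates. Besides $a$, we introduce:

- integer variables $g\in\{0,\dots,2^p-1\}^\nu$, which select a cell;
- binary variables $e_1,\dots,e_q$, which select equations;
- a real variable $\mu_\alpha\in[0,1]$ for each monomial $\xi^\alpha$ of degree 1, 2 or 3.

Let $\Lambda$ be the linear map on polynomials in $\xi$ of degree at most 3 given by $\Lambda(1)=1$ and $\Lambda(\xi^\alpha)=\mu_\alpha$. Put $\hat y=(a,\delta(g+\xi))$. Let $\mathcal A$ be the set of averages of one, two or three of the $\xi_i$, with repetitions allowed. The set $R_p$ is defined by

$$y=\Lambda(\hat y),\qquad W=\Lambda(\hat y\hat y^T),\tag{1}$$

$$e_l\,\Lambda\big(F_l(\hat y)\big)=0,\qquad e_l\,\Lambda\big(\xi_iF_l(\hat y)\big)=0\qquad\text{for all } l,i,\tag{2}$$

$$\begin{pmatrix}\Lambda(s)&\Lambda(s^2)\\ \Lambda(s^2)&\Lambda(s^3)\end{pmatrix}\succeq0\qquad\text{whenever } s\in\mathcal A\text{ or }1-s\in\mathcal A.\tag{3}$$

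Constraints (2) are RLT products [16], and (3) are univariate localizing matrices [12]. Each term in (1) and (2) has at most three integer factors and one real factor. So $R_p$ is a conic mixed-binary set, of size polynomial in $p$ and in the encoding length of $B$ and $\mathcal F$.

**Lemma 1.**

*i) Let $y\in B$, and let $e$ be binary with $e_lF_l(y)=0$ for all $l$. Then $(y,e)$ extends to a point of $R_p$ with $W=yy^T$.*

*ii) At every point of $R_p$, we have $y\in B$, the entries of $W-yy^T$ have absolute value at most $\delta^2$, and $e_l|F_l(y)|\le M\delta^2$.*

*iii) If a point of $R_p$ satisfies*
$$\max_l\ e_l\,|\nabla F_l(y)^Tv|>9M\delta\qquad\text{whenever }\|v\|_\infty=1,\tag{4}$$
*then $W=yy^T$.*

*Proof.* i) Write $w=\delta(g+\xi^0)$ with $\xi^0\in[0,1]^\nu$, and let $\Lambda$ be evaluation at $\xi^0$. Constraints (3) hold because $s(\xi^0)\ge0$.

ii) We have $y\in B$ because $\Lambda(\xi)\in[0,1]^\nu$. Put
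$$\eta=\xi-\Lambda(\xi),\qquad \Sigma=\Lambda(\eta\eta^T),\qquad \sigma=\max_{i,j}|\Sigma_{ij}|.$$
The bounds on the $\mu_\alpha$ give $\sigma\le1$. Since $\hat y=y+\delta(0,\eta)$, the matrix $W-yy^T$ equals $\delta^2\Sigma$ on the block of $w$ and vanishes elsewhere. Moreover,
$$F_l(\hat y)=F_l(y)+\delta\,\nabla F_l(y)^T\eta+\delta^2\tilde F_l(\eta),\tag{5}$$
where $\tilde F_l$ is the part of $F_l$ of degree 2 in $w$, so that $\|\tilde F_l\|_1\le M$. If $e_l=1$, applying $\Lambda$ to (5) and using (2) gives $|F_l(y)|\le M\delta^2$.

iii) We first bound the third central moments by $\sigma$. For $s\in\mathcal A$, put
$$\bar s=\Lambda(s)\in[0,1],\qquad V=\Lambda((s-\bar s)^2),\qquad T=\Lambda((s-\bar s)^3).$$
Constraints (3) for $s$ and $1-s$ give
$$0\le\Lambda\big(s(s-\bar s)^2\big)=\bar sV+T,\qquad 0\le\Lambda\big((1-s)(s-\bar s)^2\big)=(1-\bar s)V-T.$$
Hence $V\ge0$ and $|T|\le V$. Also $V\le\sigma$, because $s-\bar s$ is an average of components of $\eta$. The identity
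$$6\eta_i\eta_j\eta_h=(\eta_i+\eta_j+\eta_h)^3-(\eta_i+\eta_j)^3-(\eta_i+\eta_h)^3-(\eta_j+\eta_h)^3+\eta_i^3+\eta_j^3+\eta_h^3$$
then yields
$$|\Lambda(\eta_i\eta_j\eta_h)|\le\tfrac16(27+3\cdot8+3)\,\sigma=9\sigma.$$

Suppose $e_l=1$. By (2), $\Lambda(\eta_iF_l(\hat y))=0$. Multiplying (5) by $\eta_i$ and applying $\Lambda$, we obtain
$$|\nabla F_l(y)^T\Sigma_i|=\delta\,\big|\Lambda\big(\eta_i\tilde F_l(\eta)\big)\big|\le9M\delta\sigma,$$
where $\Sigma_i$ is column $i$ of $\Sigma$. If $\sigma>0$, choose $i$ with $\|\Sigma_i\|_\infty=\sigma$. Then $v=\Sigma_i/\sigma$ contradicts (4). So $\sigma=0$ and $W=yy^T$. □

### 4.2 Enforcing the conditioning

We now impose (4) within the formulation. For this we use an approximate inverse of the Jacobian, as in Krawczyk's test [11], and we make its entries integer variables.

**Theorem 2.** *Given $B$, $\mathcal F$ and $\kappa$, one can build, in time polynomial in their binary encoding length, a conic mixed-binary set with the following two properties. Each of its points satisfies $y\in B$ and $W=yy^T$. Each $\kappa$-regular $y\in B$ extends to one of its points.*

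*Proof.* Let $G(y)$ be the $q\times\nu$ matrix with rows $\nabla F_l(y)^T$. Its entries are affine in $y$. Compute an integer $C\ge1$ that bounds the sum of their absolute values on $B$. Take the least $p$ with $2^p>18Mq\kappa$. Add to $R_p$ a $\nu\times q$ matrix $Z$ of integer variables, and the constraints
$$|Z_{il}|\le2\nu C\kappa\,e_l,\qquad \big|\big(ZG(y)-2\nu C\,\mathrm{Id}\big)_{ij}\big|\le C.\tag{6}$$
Every product in (6) has an integer factor, so it is linearized exactly.

⋄ Consider a point of this set, and let $\|v\|_\infty=1$. By (6),
$$\nu C\le\|ZG(y)v\|_\infty\le2q\nu C\kappa\,\max_le_l|\nabla F_l(y)^Tv|.$$
The maximum is therefore at least $1/(2q\kappa)>9M\delta$. Lemma 1 gives $y\in B$ and $W=yy^T$.

⋄ Let $y$ be $\kappa$-regular, and set $e_l=1$ exactly when $F_l(y)=0$. The convex hull of the vectors $\pm\kappa\nabla F_l(y)$ with $e_l=1$ has support function at least $\|\cdot\|_\infty$, so it contains every coordinate unit vector. Hence there is a real matrix $Z'$ with $Z'G(y)=\mathrm{Id}$ and $|Z'_{il}|\le\kappa e_l$. Rounding the entries of $2\nu CZ'$ towards zero gives an integer matrix that satisfies (6). Lemma 1 i) supplies the other variables. □

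Suppose that $x_I$ is a subvector of $a$ and $x_J$ a subvector of $w$. Let $Y$ be the corresponding block of $W$.

**Corollary 2.** *If an optimal solution of $(MQP)$ extends to a $\kappa$-regular point of $B$, then the set of Theorem 2, together with $(x,Y)\in\overline P$, is an exact lifting.*

## 5 The case of regular instances

Corollary 2, applied to the Fritz John list, proves Theorem 1 ii). We now show that most instances are regular, and that $\kappa$ need not be known when all optimal solutions are nondegenerate.

### 5.1 Nondegenerate optimal solutions

Write $e[F]$ for the binary variable of a polynomial $F$ of the Fritz John list. Consider the constraints
$$\begin{aligned}&e[x_j]+e[x_j-1]+e[\mathcal L_j]\ge1\quad(j\in J),\\ &e[\lambda_r]+e[f_r-b_r]\ge1\quad(r\ge1),\qquad \textstyle\sum_{r=0}^m e[\lambda_r-1]\ge1.\end{aligned}\tag{7}$$
An optimal solution is *nondegenerate* if, with $x_I$ fixed, it satisfies linear independence of the active gradients, strict complementarity and the second-order sufficient condition. Here the bounds on $x_J$ count as constraints.

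**Lemma 2.** *Let $x$ be optimal for $(MQP)$.*

*i) There are $\lambda\in[0,1]^{m+1}$ and a binary vector $e$ satisfying (7) such that $e_lF_l(x,\lambda)=0$ for all $l$.*

*ii) If $x$ is nondegenerate, then for every such pair $(\lambda,e)$ the gradients $\nabla F_l(x,\lambda)$ with $e_l=1$ span $\mathbb R^\nu$. In particular, $(MQP)$ is $\kappa$-regular for some $\kappa$.*

*Proof.* Let $J'=\{j\in J:0<x_j<1\}$ and $A=\{r\ge1:f_r(x)=b_r\}$.

i) Fix all variables outside $J'$, apply the Fritz John conditions, and scale the largest multiplier to 1. If $J'=\emptyset$, take $\lambda=(1,0,\dots,0)$. Select all polynomials that vanish at $(x,\lambda)$.

ii) By linear independence, the vectors $\pi$ supported on $A\cup\{0\}$ with $\sum_r\pi_r\nabla_{J'}f_r(x)=0$ form a line. By (7), $\lambda$ is a nonzero vector of this line. So $\lambda_0>0$, and the $\lambda_r/\lambda_0$ are the KKT multipliers. Strict complementarity gives $\lambda_r\neq0$ for $r\in A$ and $\mathcal L_j\ne0$ for $j\in J\setminus J'$.

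Hence (7) selects all active constraints and bounds. It also selects $\mathcal L_j$ for $j\in J'$, $\lambda_r$ for $r\notin A\cup\{0\}$, and $\lambda_h-1$ for some $h$.

Let $(v,\pi)$ be orthogonal to the selected gradients, and extend $v$ by zero on $I$. Then $v$ is tangent to the active constraints and bounds, $\pi$ is supported on $A\cup\{0\}$, and
$$2\Big(\sum_r\lambda_rQ_rv\Big)_{J'}+\sum_r\pi_r\nabla_{J'}f_r(x)=0.$$
By stationarity, $v_{J'}$ is also orthogonal to $\nabla_{J'}f_0(x)$. Multiplying the displayed equation by $v_{J'}^T$ gives $v^T(\sum_r\lambda_rQ_r)v=0$, so $v=0$ by the second-order condition. Then $\pi$ is a multiple of $\lambda$. Since $\pi_h=0$ and $\lambda_h=1$, we get $\pi=0$. □

### 5.2 Randomly perturbed instances

We work in the model of smoothed analysis [18]. The proof quantifies the equidimensional case of Sard's theorem.

*Proof of Theorem 1 iii).* The perturbed instance is feasible because $x\ge0$. Let $t\ge\rho$ be even, and put $\kappa=2^t$ and $\varepsilon=2^{-t/2}$. Below, $C=2^{\mathrm{poly}(L)}$ is a sufficiently large bound, valid for all perturbations and independent of $t$.

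A *pattern* consists of:

- a value of $x_I$;
- a set $J'\subseteq J$, and a value 0 or 1 for each $x_j$ with $j\in J\setminus J'$;
- a set $A\subseteq\{1,\dots,m\}$, and an index $h\in A\cup\{0\}$.

There are at most $2^{\mathrm{poly}(L)}$ patterns. Given a pattern, also fix $\lambda_h=1$, and $\lambda_r=0$ for $r\notin A\cup\{0\}$. The remaining coordinates of $w$ form a vector $\zeta\in[0,1]^N$, with $N=|J'|+|A|\le d+m$.

Take the $N$ polynomials $\mathcal L_j$ ($j\in J'$) and $f_r-b_r$ ($r\in A$). If $h\in A$, subtract $\sum_{j\in J'}x_j\mathcal L_j$ from $f_h-b_h$, which cancels the terms $c_{hj}x_j$ for $j\in J'$. The resulting vector has the form $\Psi(\zeta)-\theta$, where
$$\theta=\big((-c_{hj})_{j\in J'},\ (b_r)_{r\in A}\big)$$
and $\Psi$ does not depend on $\theta$. The map $\Psi$ has degree at most 3. On $[0,1]^N$, its Jacobian $\Psi'$ has spectral norm at most $C$ and is $C$-Lipschitz.

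⋄ Suppose the perturbed instance is not $\kappa$-regular. Take an optimal $x$, a vector $\lambda$ from Lemma 2 i), and the pattern that they define. Then $\Psi(\zeta)=\theta$. There is $v$ with $\|v\|_\infty=1$ such that $|\nabla F_l^Tv|<1/\kappa$ for every $F_l$ vanishing at $(x,\lambda)$.

In particular, $v$ is smaller than $1/\kappa$ in absolute value on each fixed coordinate. So $N\ge1$, and the remaining part $v'$ of $v$ has $\|v'\|_\infty=1$. The derivatives of our $N$ polynomials along $v$ are at most $(d+1)/\kappa$ in absolute value. Deleting the fixed coordinates of $v$ changes them by at most $2^{\mathrm{poly}(L)}/\kappa$. Thus $\|\Psi'(\zeta)v'\|_2\le C/\kappa$. If $2^{t/2}\ge C$, it follows that $\theta$ belongs to
$$\mathcal V=\{\Psi(\zeta):\ \zeta\in[0,1]^N,\ \sigma_{\min}(\Psi'(\zeta))\le\varepsilon\},$$
where $\sigma_{\min}$ is the smallest singular value.

⋄ Fix a pattern with $N\ge1$, and condition on all data other than $\theta$. Divide $[0,1]^N$ into $\varepsilon^{-N}$ cubes of side $\varepsilon$. Suppose a cube contains a point $\zeta^0$ with $\sigma_{\min}(\Psi'(\zeta^0))\le\varepsilon$, and let $\omega$ be a corresponding unit left singular vector. On this cube, Taylor's formula gives
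$$\|\Psi(\zeta)-\Psi(\zeta^0)\|_2\le C\sqrt N\varepsilon,\qquad |\omega^T(\Psi(\zeta)-\Psi(\zeta^0))|\le(\sqrt N+CN/2)\,\varepsilon^2.$$
The $\varepsilon^2$-neighbourhood of the image of the cube, in the maximum norm, therefore lies in a rectangular box with one side $6CN\varepsilon^2$ and $N-1$ sides $6CN\varepsilon$. Summing over the cubes, the same neighbourhood of $\mathcal V$ has volume at most $(6CN)^N\varepsilon$.

The vector $\theta$ is uniform on a grid of step $\varepsilon^2$ with $(2^{-\rho}/\varepsilon^2)^N$ points. The grid cells centred at points of $\mathcal V$ have disjoint interiors and lie in this neighbourhood. Hence
$$\Pr(\theta\in\mathcal V)\le(6CN2^\rho)^N\,2^{-t/2}.$$
For a suitable $t=\mathrm{poly}(L+\rho)$, the sum over all patterns is at most $2^{-\rho}$. □

### 5.3 A solution algorithm when $\kappa$ is unknown

If $\kappa$ is chosen too small, the formulation built from Theorem 2 still contains only feasible solutions of $(MQP)$, but it may miss the optimum. Replacing (6) by (7) gives a relaxation instead, whose exactness can be checked on its solution.

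**Algorithm 1**

- **step 1:** Choose $S_0\succeq0$, for instance by Corollary 1. Set $p=1$.
- **step 2:** Build $R_p$ for the Fritz John list. Minimize $f_{0,S_0}$ exactly over $R_p$, subject to (7), $(x,Y)\in\overline P$ and $\ell_r(x,Y)\le b_r$ for $r\ge1$.
- **step 3:** If $Y=xx^T$, return $x$. Otherwise double $p$ and go to step 2.

**Corollary 3.** *Each value computed in step 2 is a lower bound on $v(MQP)$, and a returned solution is optimal. If all optimal solutions of $(MQP)$ are nondegenerate, Algorithm 1 terminates.*

*Proof.* The first statement follows from Lemmas 1 i) and 2 i). Suppose the algorithm does not terminate. Take a subsequence of its solutions on which $e$ and $x_I$ are constant and $(x,\lambda)$ converges. By Lemma 1 ii), the limit $x$ is feasible with value at most $v(MQP)$, and the selected polynomials vanish at the limit. By Lemma 2 ii), their gradients span $\mathbb R^\nu$ there. By continuity, (4) holds along the subsequence for large $p$. Then $Y=xx^T$, a contradiction. □

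## 6 Extension to all instances

For a degenerate instance, the optimality equations may be singular at every optimal solution. We then let integer variables choose a univariate equation for each real variable. This requires bounds on degrees and coefficients.

Bounds of order $d^{O(k)}$ are known for generic problems [15] and for sample points of sets defined by few quadratic equations [9]. We include a direct proof that covers degenerate optima and any number of linear constraints. It uses Siegel's lemma [5] in the following form. Consider at most $U/2$ homogeneous linear equations in $U$ unknowns, with integer coefficients bounded in absolute value by $C\ge1$. They have a nonzero integer solution bounded in absolute value by $UC$.

**Lemma 3.** *Let $k'=\min\{k,d\}$ and $D=\lceil6(24d)^{k'}/k'!\rceil$. There is an optimal solution $x^*$ such that each $x_j^*$, $j\in J$, is a root of a nonzero integer polynomial of degree less than $D$, with coefficients bounded in absolute value by $H=2^{D\,\mathrm{poly}(L)}$.*

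*Proof.* Fix $x_I$ at an optimal value, write $x$ for $x_J$, and clear denominators. The problem becomes
$$\min\{\varphi_0(x):\ \varphi_r(x)\le0,\ r=1,\dots,m+2d\},$$
with the bounds among the constraints. The $\varphi_r$ have integer coefficients, $\|\varphi_r\|_1\le2^{\mathrm{poly}(L)}$, and at most $k$ constraints are nonlinear. Put $E=2dD$.

⋄ We first find a polynomial relation. For a set $A$ of at most $d$ constraints, define
$$\Phi_A(x,\lambda)=\Big(\nabla\varphi_0(x)+\sum_{r\in A}\lambda_r\nabla\varphi_r(x),\ \ (\varphi_r(x))_{r\in A}\Big).$$
For each $j$, we seek a nonzero integer polynomial $P$ with $P(\Phi_A(x,\lambda),x_j)\equiv0$.

Let $s\le k'$ be the number of nonlinear constraints in $A$, and let $\lambda'$ be their multipliers. Let $\zeta$ consist of $x$ and the other multipliers. It has $N=d+|A|-s$ coordinates, and $N+s\le2d$. The $N$ components of $\Phi_A$ that come from the gradient and the linear constraints have degree at most 1 in $\zeta$ and at most 1 in $\lambda'$. The other $s$ components have degree 2 in $\zeta$ and do not involve $\lambda'$.

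Let $P$ have total degree at most $E$ in the first $N$ of these arguments, and degree less than $D$ in each of its other $s+1$ arguments. It has $U=\binom{E+N}{N}D^{s+1}$ coefficients. After substitution, its degree is at most $E+(2s+1)D$ in $\zeta$ and at most $E$ in $\lambda'$. The required identity is therefore a homogeneous linear system whose number of equations is at most
$$\begin{aligned}\binom{E+(2s+1)D+N}{N}\binom{E+s}{s}&\le\binom{E+N}{N}\Big(1+\frac{2s+1}{2d}\Big)^{2d}\frac{(3dD)^s}{s!}\\&\le\binom{E+N}{N}D^s\,\frac{3(24d)^s}{s!}\ \le\ \frac U2.\end{aligned}$$
Here we used $\exp(2s+1)\le3\cdot8^s$, and the fact that $(24d)^s/s!$ increases for $s\le d$.

Let $\Gamma=2^{\mathrm{poly}(L)}$ bound the norms $\|\cdot\|_1$ of the components of $\Phi_A$. The total degree of $P$ is at most $4dD$, so the coefficients of the system are bounded by $\Gamma^{4dD}$. Also $U\le(3dD)^{2d+1}$. Siegel's lemma gives a nonzero $P$ with coefficients bounded by $(3dD)^{2d+1}\Gamma^{4dD}\le H$.

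⋄ We now pass to a limit. For a positive vector $\theta=(\theta',\theta'')\in\mathbb R^d\times\mathbb R^{m+2d}$, consider
$$\min\{\varphi_0(x)-\theta'^Tx:\ \varphi_r(x)\le\theta''_r\ \text{ for all } r\ge1\}.$$
The feasible sets are compact, contain the original one, and are uniformly bounded as $\theta\to0$. So every cluster point of their minimizers is optimal for the original problem.

By Sard's theorem, for almost every $\theta''$ and every set $A$, the vector $\theta''_A$ is a regular value of $(\varphi_r)_{r\in A}$. For such $\theta''$, the active gradients at a minimizer $x$ are linearly independent. Its active set $A$ then has at most $d$ elements, and the KKT conditions give $\Phi_A(x,\lambda)=(\theta',\theta''_A)$ for some $\lambda$.

For a sequence $\varepsilon\to0$, choose such vectors $\theta$ with
$$\varepsilon^{(E+1)^i}\le\theta_i\le2\,\varepsilon^{(E+1)^i}\qquad\text{for every coordinate } i\ge1.$$
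Pass to a subsequence on which $A$ is constant and the minimizers converge to a point $x^*$. For each $j$, the relation above reads
$$\sum_\alpha\theta^\alpha h_\alpha(x_j)=0,$$
where the $h_\alpha$ are integer polynomials, not all zero, of degree less than $D$ and with coefficients bounded by $H$.

All exponents satisfy $\alpha_i\le E$, so the weights $\sum_i\alpha_i(E+1)^i$ are distinct. Choose $\alpha$ of least weight with $h_\alpha\neq0$. Dividing by $\theta^\alpha$ and letting $\varepsilon\to0$ gives $h_\alpha(x_j^*)=0$. □

*Proof of Theorem 1 iv).* Let $w$ consist of variables $w_{j1},\dots,w_{jD}\in[0,1]$ for $j\in J$, with $w_{j1}=x_j$. Let $a$ consist of $x_I$ and of integers $a_{j0},\dots,a_{jD}$ bounded in absolute value by $2^DH$. Take as $\mathcal F$ the polynomials
$$w_{j,l+1}-w_{j1}w_{jl}\quad(1\le l<D),\qquad a_{j0}+\sum_{l=1}^Da_{jl}w_{jl},\qquad j\in J.$$
Put $H_1=(D+1)2^DH$ and $\kappa=(DH_1)^{2D+3}$. We show that the solution $x^*$ of Lemma 3 extends to a $\kappa$-regular point.

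Fix $j$ and put $\alpha=x_j^*$. Let $i$ be the multiplicity of $\alpha$ as a root of the polynomial of Lemma 3. Differentiate that polynomial $i-1$ times and divide by $(i-1)!$. This gives an integer polynomial $h$, with coefficients bounded by $2^DH$, of which $\alpha$ is a simple root. Let the $a_{jl}$ be its coefficients, and set $w_{jl}=\alpha^l$. Once this is done for each $j$, all polynomials of $\mathcal F$ vanish.

We bound $|h'(\alpha)|$ from below by Liouville's argument. Let $\pi$ be the primitive minimal polynomial of $\alpha$. It divides $h$ over the integers, so its Mahler measure is at most $\|h\|_1\le H_1$. It is coprime to $h'$, so
$$1\le|\mathrm{Res}(\pi,h')|\le|h'(\alpha)|\,\|h'\|_1^D\,H_1^D\le|h'(\alpha)|\,(DH_1)^{2D}.$$

Now take any direction $v$, and let $\tau=\max_{F\in\mathcal F}|\nabla F^Tv|$. We have $|v_{j,l+1}-\alpha v_{jl}-\alpha^lv_{j1}|\le\tau$. Since $0\le\alpha\le1$, induction gives
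$$|v_{jl}-l\alpha^{l-1}v_{j1}|\le(l-1)\tau.$$
Together with $|\sum_{l\ge1}a_{jl}v_{jl}|\le\tau$, this gives $|h'(\alpha)v_{j1}|\le2DH_1\tau$. Hence
$$|v_{jl}|\le D|v_{j1}|+D\tau\le3D\,(DH_1)^{2D+1}\tau\le\kappa\tau.$$
This holds for all $j$ and $l$, so the point is $\kappa$-regular.

Corollary 2 now gives an exact lifting in time polynomial in $L$ and $D$. Finally, $D\le6(d+1)^{5k}$ and $D\le1+6\exp(24d)$. □

## 7 An illustrative example and two limits

Consider
$$(Ex)\qquad\min\{x:\ 2x^2\ge1,\ 0\le x\le1\}.$$
Its optimal value is $1/\sqrt2$, and its semidefinite bound is $1/2$. Take $\mathcal F=(2x^2-1)$, $p=0$ and $e_1=1$. Constraints (1) and (2) give $\Lambda(\xi)=x$, $Y=\Lambda(\xi^2)=1/2$ and $\Lambda(\xi^3)=x/2$. Constraints (3) become
$$\begin{pmatrix}x&\frac12\\ \frac12&\frac x2\end{pmatrix}\succeq0,\qquad\begin{pmatrix}1-x&\frac32-2x\\ \frac32-2x&\frac52-\frac72x\end{pmatrix}\succeq0.$$
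The two determinants are $x^2/2-1/4$ and $1/4-x^2/2$. They force $x=1/\sqrt2$, and so $Y=x^2$.

The formulations of [4] use only convex quadratic functions. With rational coefficients, no such formulation is exact for $(Ex)$, whatever its size. A related use of real conjugates, for convex univariate polynomials, appears in [17].

**Theorem 3.** *Consider a mixed-integer minimization problem whose objective $q_0$ and finitely many constraints $q_i\le0$ are given by convex polynomials of degree at most 2 with rational coefficients. It has no optimal solution of value $1/\sqrt2$.*

*Proof.* Suppose it has one, and fix the integer variables at their values in that solution. Let $O$ be the convex set of optimal solutions of the remaining problem. Take $w^0$ in the relative interior of $O$, and let $A$ be the set of constraints active at $w^0$. A convex function that attains its maximum over $O$ at $w^0$ is constant on $O$. So the polynomials $q_i$, $i\in A\cup\{0\}$, are constant on $O$, and hence on its affine hull $V$.

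Delete the constraints outside $A$. By convexity, $w^0$ remains optimal. The new optimal set contains $V$. It equals $V$, because for any new optimal solution $w$, the points of the segment $[w^0,w]$ near $w^0$ belong to $O$.

Write $q_i(w)=w^TT_iw+t_i^Tw+\gamma_i$ with $T_i\succeq0$. This function is constant on a line of direction $v$ exactly when $T_iv=0$ and $t_i^Tv=0$. So the direction space of $V$ is
$$V_0=\{v:\ T_iv=0,\ t_i^Tv=0\ \text{ for } i\in A\cup\{0\}\},$$
which is a rational subspace. Add the rational equations $w\perp V_0$. The resulting problem has a unique optimal solution $w^*$, of value $1/\sqrt2$, and all its constraints hold with equality at $w^*$.

By the Tarski–Seidenberg theorem, $w^*$ has algebraic coordinates. The field $\mathbb Q(w^*)\subset\mathbb R$ contains $\sqrt2$, so its degree is even. Its non-real embeddings come in conjugate pairs. It therefore has a real embedding $\phi$ other than the inclusion. The point $\phi(w^*)\ne w^*$ satisfies the same rational equations, so it is feasible, and its objective value is $\pm1/\sqrt2$. This contradicts either the optimality or the uniqueness of $w^*$. □

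Keeping all feasible solutions is also impossible in general. The midpoint lemma [13] states that a set is not the projection of a mixed-integer convex set if it contains infinitely many points whose pairwise midpoints all lie outside it. The feasible set $\{x\in[0,1]^2:x_2=x_1^2\}$ is such a set.

## 8 Conclusion

We have removed the convexity assumption from the exact reformulation method of [4], at the price of second-order cone constraints and of keeping only part of the feasible set. Every feasible bounded instance with rational data has an exact convex mixed-binary reformulation. The supremum of the continuous relaxation bounds is at least the semidefinite bound, and linearizing the original constraints does not reduce it.

The construction is polynomial for fixed $k$, for instances with a given regularity bound of polynomial length, and with high probability for randomly perturbed instances. We have not proved a polynomial bound for all instances. Such a bound would reduce the solvability of bounded systems of real quadratic equations to mixed-binary second-order cone programming, and we know of no such reduction. The worst-case constants are large, and we have not tested the formulations numerically.
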